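# WHEN DO ALIGNED TEACHERS ACCELERATE? THE QUERY COMPLEXITY OF TASK-PRIORITIZED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-prioritized distillation admits a teacher only when its gradient agrees with the task gradient. When aligned teachers remain available, this rule is known to improve the convergence bound of gradient descent by a constant factor. We ask how much any algorithm can gain from this hypothesis. The learner has free and complete access to $K$ teachers, and at every parameter value some teacher lies within angle $\theta$ of the task gradient. Only queries to the task loss are counted. On strongly convex tasks with condition number $\kappa$, we find a sharp transition for two teachers. Below $45^\circ$, $O(\log\kappa)$ queries suffice, exponentially fewer than without teachers. Above $45^\circ$, every algorithm needs $\Omega(\sqrt\kappa/\log\kappa)$ queries, so discarding the teachers is optimal up to logarithms. The same lower bound holds whenever $K\theta>90^\circ$. It also holds at every positive angle if the aligned direction may be a mixture of two teachers. With three teacher losses, polynomially many queries are necessary at every positive angle. Apart from one boundary case, these results classify when alignment yields exponential acceleration.

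## 1 INTRODUCTION

A teacher can provide useful supervision at one stage of training and harmful supervision at another. Routing methods respond by comparing each teacher with the downstream gradient and retaining those that agree with it (Du et al., 2018). FORTE (Anonymous, 2026) develops this principle for molecular distillation from three heterogeneous teachers. Its main theoretical question is whether routed supervision can accelerate optimization of the task itself.

Theorem B.16 and Corollary B.17 of that paper give a first answer. If the routed alignment stays bounded away from zero, along with other regularity conditions, the sufficient iteration budget of gradient descent improves by a constant factor. That factor is at most $1+\lambda$, where $\lambda$ is the distillation weight. The analysis does not tell us whether this limit comes from the routing rule or from alignment itself.

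There is reason to expect a much larger gain. Teacher gradients require no task labels, and a single teacher that is always aligned determines the optimum by itself. With several teachers, the learner lacks only the knowledge of which one is currently right. It could explore all of them, track the right one by continuity, and consult the task only occasionally. We therefore make teachers free and ask how many task gradients remain necessary.

Appendix A discusses earlier work. We make the following contributions:

- We prove that **aligned teachers give no polynomial acceleration** in the worst case when $K\theta>90^\circ$. For three teachers, this covers a guaranteed cosine of $0.86$ at every point.
- We identify a **sharp threshold at cosine $1/\sqrt2$** for two teachers, across which the complexity changes from logarithmic to $\widetilde\Theta(\sqrt\kappa)$.
- We show that **a third teacher removes the exponential gain** at every guaranteed cosine below one.

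## 2 The Routing Problem

### 2.1 Tasks, Teachers, and Queries

**The Task.** Let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient whose minimizer $w_f$ lies in the unit ball. We measure alignment directly in parameter space, so the isometry assumption of FORTE holds exactly.

**The Teachers.** A teacher is a field of unit vectors $u_k:\mathbb R^d\to\mathbb R^d$. A distillation loss $h_k$ gives the teacher $u_k=\nabla h_k/\|\nabla h_k\|$, chosen arbitrarily where $\nabla h_k=0$. For $0<\theta<\pi/2$, we call $f$ *$\theta$-compatible* with $u_1,\dots,u_K$ if

$$\max_{k\le K}\ \langle u_k(w),\nabla f(w)\rangle\ \ge\ \cos\theta\,\|\nabla f(w)\|\qquad\text{for every }w\in\mathbb R^d. \tag{1}$$

The aligned teacher may change with $w$. We call $f$ *$\theta$-mixture-compatible* if, wherever $\nabla f(w)\ne0$, some nonzero nonnegative combination of the $u_k(w)$ lies within angle $\theta$ of it.

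**The Learner.** The learner knows $\kappa$, $\theta$, and the entire teacher fields. It may use randomness and unlimited computation. A *task query* at any point $w$ returns $f(w)$ and $\nabla f(w)$ exactly. Let $Q_{K,\theta}(\kappa)$ be the smallest query budget that guarantees

$$\|\widehat w-w_f\|\le 1/200\quad\text{with probability at least }2/3$$

in every dimension, for every set of teachers and every compatible $f\in\mathcal F_\kappa$. Define $Q^{\rm mix}_{K,\theta}(\kappa)$ in the same way for mixture-compatible tasks. Both quantities are nondecreasing in $K$, since teachers may be repeated.

### 2.2 The Teacher-Free Baseline

Accelerated gradient descent started at zero satisfies $f(w_T)-f(w_f)\le\kappa e^{-T/\sqrt\kappa}$ on $\mathcal F_\kappa$ (Nesterov, 2004, Section 2.2). Hence

$$Q_{K,\theta}(\kappa)\le Q^{\rm mix}_{K,\theta}(\kappa)=O(\sqrt\kappa\log\kappa). \tag{2}$$

Without teachers, the order $\sqrt\kappa$ is necessary (Nemirovski & Yudin, 1983). The classical proof hides the directions that the learner has not yet queried. In our model, the learner already sees an approximate gradient, among $K$ candidates, at every point of space. To hide the optimum, we need exponentially many tasks with distant minimizers whose gradients fit into the same $K$ cones everywhere.

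### 2.3 Theoretical Guarantees

**Theorem 2.1** (Exponential acceleration). *For every $\theta<\pi/2$, $Q_{1,\theta}(\kappa)=0$. If $K=2$ and $\theta<\pi/4$, then for every $\varepsilon\in(0,1)$ a deterministic learner achieves $\|\widehat w-w_f\|\le\varepsilon$ with at most*

$$1+\lceil\log_2(4\kappa/\varepsilon^2)\rceil\ \text{ task queries.}$$

**Theorem 2.2** (No polynomial acceleration). *If $K\theta>\pi/2$, there is $c=c(K,\theta)>0$ such that, for all sufficiently large $\kappa$,*

$$Q_{K,\theta}(\kappa)\ \ge\ c\sqrt\kappa/\log\kappa .$$

*The same bound holds for $Q^{\rm mix}_{2,\theta}(\kappa)$ at every $\theta>0$.*

**Theorem 2.3** (Three nearly exact teachers). *There is an absolute $c>0$ such that, for all sufficiently large $\kappa$ and every $\theta\ge\kappa^{-1/10}$,*

$$Q_{3,\theta}(\kappa)\ \ge\ c\,\kappa^{1/5}/\log\kappa .$$

*The teachers in this bound come from three continuously differentiable losses.*

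Both lower bounds hold in dimension polynomial in $\kappa$. Table 1 combines the theorems with Eq. (2).

Table 1: Task queries for fixed $K$ and $\theta$. Tildes hide logarithms of $\kappa$.

| Teachers | Guaranteed angle | Task queries |
|---|---|---|
| $K=1$ | $\theta<90^\circ$ | $0$ |
| $K=2$ | $\theta<45^\circ$ | $O(\log\kappa)$ |
| $K\ge2$ | $\theta>90^\circ/K$ | $\widetilde\Theta(\sqrt\kappa)$ |
| $K\ge3$ | $0<\theta\le90^\circ/K$ | $\widetilde\Omega(\kappa^{1/5})$ and $\widetilde O(\sqrt\kappa)$ |
| $K\ge2$, mixtures | $\theta>0$ | $\widetilde\Theta(\sqrt\kappa)$ |

## 3 Analysis

This section describes the mechanisms. Appendix B contains the complete proofs.

### 3.1 RQ1: The Source of Acceleration

> *Why can two teachers replace almost all task gradients?*

Along the Pareto curve of two compatible tasks, their gradients are opposite and occupy both teachers. If $\theta<45^\circ$, the gradient of a third task cannot pass from one teacher to the other along this curve without vanishing. After one query, this restriction puts the possible minimizers in a total order. Each further query compares the true minimizer with a chosen candidate.

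**Findings.** Two sufficiently aligned teachers reduce optimization in any dimension to binary search.

### 3.2 RQ2: The Limit of Alignment

> *Can teachers be aligned everywhere and still conceal the optimum?*

We attach one task to each leaf of a binary tree of depth about $\sqrt\kappa$. We then add one distinguished coordinate, which acts as a gate. Whenever two gradients differ appreciably in the other coordinates, the gate makes them differ far more in this one. At each point, all gradient directions therefore lie near a single semicircle. Exactly $K$ arcs of half-width $90^\circ/K$ cover a semicircle.

**Findings.** Under the alignment hypothesis alone, no routing rule improves polynomially on teacher-free acceleration once $K\theta>90^\circ$.

### 3.3 RQ3: Nearly Exact Teachers

> *Does a very small angle restore binary search when there are three teachers?*

A second family has loss values that fall into well-separated levels at every point. Tasks above a moving threshold have nearly parallel gradients, so one teacher serves them all. The remaining tasks have at most two distinct gradients, which the other two teachers reproduce exactly.

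**Findings.** For $K\ge3$, no fixed cosine below one guarantees exponential acceleration.

## 4 Conclusion

We classified when aligned teachers can accelerate a task exponentially, leaving only the case $K=2$, $\theta=45^\circ$. We also determined the complexity up to logarithms when $K\theta>90^\circ$ and for mixtures. The exponent remains open for $K\ge3$ and $\theta\le90^\circ/K$.

These are worst-case statements about exact gradients, and they do not rule out gains on particular datasets. Theorem 2.1 does not bound computation or the number of teacher evaluations. The teachers in Theorem 2.2 are direction fields, and we do not show that they are gradients of losses.

# Appendix

## A Related Work

### A.1 Routing by Gradient Agreement

Du et al. (2018) gate auxiliary gradients by cosine similarity and show that convergence of the main task is preserved. FORTE adds calibration and abstention, and proves a constant-factor improvement of the convergence bound (Anonymous, 2026). FLTrust applies a similar rule to untrusted clients (Cao et al., 2021). Jiang et al. (2023) observe empirically that gradient conflict is a poor predictor of negative transfer. These works study particular rules.

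### A.2 Optimization with Hints and Inexact Gradients

Aligned hints improve regret in online learning (Dekel et al., 2017; Bhaskara et al., 2020). Ryabchenko et al. (2026) use directional hints in zeroth-order optimization. Woodworth et al. (2023) reduce task queries using a proxy whose Hessian is close to that of the task, and Dorn (2026) studies known gradient predictions with sparse errors. The relative-error literature uses a single inexact oracle and charges for every call (Vernimmen & Glineur, 2025; Vasin & Gasnikov, 2026). Combining plentiful untrusted information with scarce trusted information is the premise of semi-verified learning (Charikar et al., 2017).

### A.3 Positioning Our Results

We know of no earlier query bounds for fully known teachers under condition (1). Several ingredients of our proofs are established:

- The maximum of shifted linear functions comes from Nemirovski & Yudin (1983).
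- Its smoothing follows Nesterov (2005) and Guzmán & Nemirovski (2015).
- Flat regions that suppress small inner products appear in Woodworth & Srebro (2016).
- Counting exponentially many candidate minimizers underlies the lower bounds of Hamilton & Moitra (2021) and Criscitiello & Boumal (2022).

The new ingredients are the ordering argument in Section B.2 and the two constructions that confine exponentially many gradients to a few cones at every point.

## B Query Complexity Analysis

### B.1 Counting, trees, and frames

**Lemma B.1** (Counting). *Let $\{f_\tau\}_{\tau\in\mathcal T}$ be $\mu$-strongly convex and $L$-smooth. Suppose their minimizers have norm at most $R$ and pairwise distances at least $R/60$. Suppose all $f_\tau$ are $\theta$-compatible with the same $K$ teachers. Suppose also that, at each $w$, the pair $(f_\tau(w),\nabla f_\tau(w))$ takes at most $m\ge2$ values. Then, for $\kappa\ge L/\mu$,*

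$$Q_{K,\theta}(\kappa)\ge\frac{\log(2|\mathcal T|/3)}{\log m}.$$

*The same statement holds for mixtures.*

*Proof.* The functions $f_\tau(Rw)/(\mu R^2)$ belong to $\mathcal F_\kappa$ and are compatible with the rescaled teachers. Draw $\tau$ uniformly and fix the learner's random bits. The teachers do not depend on $\tau$, so $Q$ queries lead to at most $m^Q$ outputs. Each output is within $1/200$ of at most one minimizer. The success probability is therefore at most $m^Q/|\mathcal T|$. □

**Trees.** Let $N$ be a sufficiently large multiple of $10$. Nodes are binary strings of length at most $N$. Leaves have length $N$ and are ordered lexicographically. The prefixes $\tau|j$ of a leaf $\tau$ form its *path*. We write $v<\tau$ if every leaf extending $v$ precedes $\tau$, and define $v>\tau$ similarly. Let $\mathcal T$ be the set of $2^{N/2}$ leaves that end in $N/2$ zeros. Distinct members of $\mathcal T$ share no node of depth $N/2$ or more.

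**Frames.** In dimension $O(N^{13})$ there are $2^{N+1}$ unit vectors whose pairwise inner products are at most $N^{-6}$ in absolute value. Random sign vectors have this property by Hoeffding's inequality and a union bound. We call them *frame vectors*. By Gershgorin's theorem, any $O(N^3)$ of them satisfy

$$\Big|\Big\langle\sum_i c_ip_i,\sum_i c_i'p_i\Big\rangle-\langle c,c'\rangle\Big|\le O(N^{-3})\|c\|\|c'\|,\qquad \sum_i\langle p_i,x\rangle^2\le1.01\|x\|^2. \tag{3}$$

Throughout this appendix, $O(\cdot)$ hides only absolute constants.

### B.2 One and two teachers

Let $f_0,f_1,f_2\in\mathcal F_\kappa$ have distinct minimizers $w_0,w_1,w_2$. For $\{i,j,k\}=\{0,1,2\}$, define

$$\sigma_k=\operatorname{sign}\langle\nabla f_i(w_k),\nabla f_j(w_k)\rangle,\qquad \Gamma_{ij}=\{\arg\min\,[(1-s)f_i+sf_j]:0\le s\le1\}.$$

By strong convexity, $\Gamma_{ij}$ is a continuous curve from $w_i$ to $w_j$. Put $n=\nabla f_i-\nabla f_j$. At the point with parameter $s$,

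$$\nabla f_i=sn,\qquad\nabla f_j=-(1-s)n. \tag{4}$$

Since $w_i\neq w_j$, the vector $n$ never vanishes on the curve.

**Lemma B.2** (Alternation). *Suppose all three functions are $\theta$-compatible with the same two teachers, where $\theta<\pi/4$.*

*(i) If $w_k\notin\Gamma_{ij}$, then $\sigma_i=-\sigma_j\ne0$.*

*(ii) If $w_k\in\Gamma_{ij}$, then $\sigma_k=-1$ and $f_i(w_j)-f_i(w_k)\ge\frac12\|w_j-w_k\|^2$.*

*Proof.* (i) For $0<s<1$, Eq. (4) shows that $n$ is within $\theta$ of one teacher and $-n$ is within $\theta$ of the other. Hence $\nabla f_k$ is within $2\theta$ of $n$ or $-n$, so

$$|\langle\nabla f_k,n\rangle|\ge\cos(2\theta)\,\|\nabla f_k\|\,\|n\|.$$

By continuity this also holds at the endpoints. The right side is positive on the whole curve, so $\langle\nabla f_k,n\rangle$ has constant nonzero sign. This sign is $-\sigma_i$ at $w_i$ and $\sigma_j$ at $w_j$.

(ii) By Eq. (4), the gradients of $f_i$ and $f_j$ at $w_k$ are nonzero and opposite. Convexity gives $\langle\nabla f_j(w_k),w_j-w_k\rangle\le0$, so $\langle\nabla f_i(w_k),w_j-w_k\rangle\ge0$. Strong convexity of $f_i$ gives the inequality. □

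*Proof of Theorem 2.1.* Suppose $K=1$. Two compatible tasks with distinct minimizers would have opposite nonzero gradients at some point, by Eq. (4). These cannot both be within $\theta<\pi/2$ of one teacher. Thus all compatible tasks share a minimizer, which the learner outputs.

Suppose $K=2$. Choose any compatible $f_0\in\mathcal F_\kappa$ and query the true task $f$ at its minimizer $w_0$. If the gradient vanishes, output $w_0$. Otherwise let $\mathcal H$ be the set of compatible members of $\mathcal F_\kappa$ with the observed gradient at $w_0$.

Take $f_1,f_2\in\mathcal H$ with distinct minimizers. Then $\sigma_0=+1$. Lemma B.2(ii) gives $w_0\notin\Gamma_{12}$, and part (i) gives $\sigma_1=-\sigma_2\neq0$. If $\sigma_1=-1$, then $\sigma_2=\sigma_0$, so part (i) forces $w_1\in\Gamma_{02}$. Part (ii) then gives

$$f_0(w_2)-f_0(w_1)\ge\tfrac12\|w_2-w_1\|^2.$$

The case $\sigma_1=+1$ is symmetric. Since $f\in\mathcal H$, every $g\in\mathcal H$ therefore satisfies

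$$\|w_f-w_g\|^2\le2\,|f_0(w_f)-f_0(w_g)|, \tag{5}$$

$$f_0(w_f)>f_0(w_g)\iff\langle\nabla f_0(w_g),\nabla f(w_g)\rangle<0. \tag{6}$$

Both statements also hold when $w_f=w_g$.

The set $V=\{f_0(w_g):g\in\mathcal H\}$ lies in an interval of length $2\kappa$. It is compact, because the Arzelà–Ascoli theorem applies to the gradients and every condition defining $\mathcal H$ is closed under locally uniform limits.

Maintain a closed interval containing $f_0(w_f)$. If its lower half misses $V$, keep the upper half. Otherwise query the point $w_g$ whose value is the largest element of $V$ in the lower half. Equation (6) then determines which half contains $f_0(w_f)$. After $\lceil\log_2(4\kappa/\varepsilon^2)\rceil$ steps, the interval has length at most $\varepsilon^2/2$. By Eq. (5), any remaining candidate is within $\varepsilon$ of $w_f$. □

### B.3 Exponentially many tasks with gradients near a half-plane

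#### B.3.1 The gate

For a scalar $z$ and vectors $a,b$, write $\alpha=\|a\|^2$, $\beta=\|b\|^2$, and $r^2=z^2+\alpha+\beta$. Define

$$G(z,a,b)=\frac{r^2}{2}+c_0\,\frac{z(\alpha-\beta)}{r},\qquad G(0)=0,\qquad\psi=\partial_zG.$$

**Lemma B.3** (Properties of the gate). *There is an absolute $c_0\in(0,1/6]$ for which the following hold in every dimension.*

*(i) $G$ is convex and $\frac32$-smooth, and $G\ge r^2/4$. The gradients $\nabla_aG$ and $\nabla_bG$ are multiples of $a$ and $b$, with factors in $[\frac12,\frac32]$.*

*(ii) $|\psi-z|\le\sqrt{\alpha+\beta}$.*

*(iii) Consider two points with the same $z$ and with $\alpha\le\alpha'$, $\beta\ge\beta'$. If $D^2=(\alpha'-\alpha)+(\beta-\beta')$, then*

$$c_0D^6\le8\max(r,r')^5\,(\psi'-\psi).$$

*Proof.* The function $z(\alpha-\beta)/r$ is homogeneous of degree two, and its Hessian on the unit sphere is bounded by an absolute constant. For small $c_0$ we thus have $\frac12I\preceq\nabla^2G\preceq\frac32I$ away from zero, and $\nabla G(0)=0$. The two factors equal $1+c_0z(\pm2/r-(\alpha-\beta)/r^3)$, which is within $3c_0$ of one. This proves (i).

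Part (ii) follows from

$$\psi=z+c_0(\alpha^2-\beta^2)/r^3.$$

Differentiating this formula and using $r^2\ge\alpha+\beta$ gives

$$\partial_\alpha\psi=c_0\,\frac{2\alpha r^2-\frac32(\alpha^2-\beta^2)}{r^5}\ge\frac{c_0(\alpha+\beta)^2}{2r^5}.$$

The same lower bound holds for $-\partial_\beta\psi$. On the segment from $(\alpha,\beta)$ to $(\alpha',\beta')$, the radius is at most $\max(r,r')$ and the average of $\alpha+\beta$ is at least $D^2/2$. Integration along the segment and Jensen's inequality prove (iii). □

#### B.3.2 The task family

Write $w=(t,x)$ with $t\in\mathbb R$. Give each internal node $v$ two frame vectors $p_v,q_v$. For a signed frame vector $y$, set $\varphi_y(x)=(\langle y,x\rangle-1)_+$, and call $y$ *active* if $\varphi_y(x)>0$. For $\tau\in\mathcal T$, define the disjoint sets

$$\begin{aligned}\mathcal L_\tau&=\{p_v:v0<\tau\}\cup\{-p_v,-q_v:v<\tau\},\\ \mathcal R_\tau&=\{q_v:v1>\tau\}\cup\{-p_v,-q_v:v>\tau\}.\end{aligned}$$

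As $\tau$ increases, $\mathcal L_\tau$ grows and $\mathcal R_\tau$ shrinks. Let $a_\tau(x)$ have entries $\varphi_y(x)$ on $\mathcal L_\tau$ and zeros elsewhere. Define $b_\tau(x)$ from $\mathcal R_\tau$ in the same way.

At a path node $v=\tau|j$, exactly one of the four vectors $\pm p_v,\pm q_v$ belongs to $\mathcal L_\tau\cup\mathcal R_\tau$. It is $p_v$ or $q_v$. Call it $\bar o_j$, and call the other member of this pair $o_j$.

Define the scores $\ell_j=-\langle o_j+\bar o_j,x\rangle-10j$ for $0\le j<N$, and $\ell_N=-10N$. With $\lambda$ ranging over the probability simplex, let

$$C_\tau(x)=\max_\lambda\Big\{\sum_{j=0}^N\lambda_j\ell_j-\tfrac12\|\lambda\|^2\Big\}.$$

This function is convex and lies between $\max_j\ell_j-\frac12$ and $\max_j\ell_j$. The maximizer $\lambda$ is the Euclidean projection of $\ell$ onto the simplex. It is therefore $1$-Lipschitz in $\ell$, and $\lambda_j=0$ whenever $\ell_j\le\max_i\ell_i-1$. The gradient

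$$\nabla C_\tau=-\sum_{j<N}\lambda_j(o_j+\bar o_j)$$

has norm at most $3/2$ and is $O(1)$-Lipschitz.

Fix $\eta\in(0,1/4)$. The constant $M\ge1$ will depend only on $\eta$. Let $\Lambda$ be a sufficiently large absolute multiple of $M^2/\eta$. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Set $R=20N^{3/2}$ and $\mu=1/(100N^2)$, and define

$$\begin{aligned}U_\tau(w)&=C_\tau(x)+G\big(Mt,a_\tau(x),b_\tau(x)\big),\\ \Phi(w)&=\tfrac\mu2\|w\|^2+\tfrac\Lambda2(\|w\|-R)_+^2,\\ f_\tau(w)&=\chi(\|w\|/R)\,U_\tau(w)+\Phi(w).\end{aligned} \tag{7}$$

**Lemma B.4** (Regularity). *If $\|w\|\le3R$, at most $10R^2$ vectors are active. Each $f_\tau$ is $\mu$-strongly convex and $O(\Lambda)$-smooth, and $\|\nabla f_\tau-\nabla\Phi\|=O(M^2R)$ everywhere.*

*Proof.* A vector and its negative cannot both be active. If $10R^2$ vectors were active, Eq. (3) would give $10R^2\le1.01\cdot9R^2$, which is false.

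By Lemma B.3(i), $G$ is nondecreasing in each entry of $a,b\ge0$. Each $\varphi_y$ is convex, so $U_\tau$ is convex. The derivative of $G$ in an entry vanishes when that entry does. Hence $U_\tau$ is differentiable, with

$$\partial_tU_\tau=M\psi,\qquad\nabla_xU_\tau=\nabla C_\tau+\sum_{y\in\mathcal L_\tau\cup\mathcal R_\tau}\gamma_y\varphi_y\,y,\qquad\gamma_y\in[\tfrac12,\tfrac32]. \tag{8}$$

Apply Eq. (3) to the vectors that are active at either of two points in the ball of radius $3R$. It shows that $(a_\tau,b_\tau)$ is $O(1)$-Lipschitz and that $\nabla U_\tau$ is $O(M^2)$-Lipschitz on this ball. Also $U_\tau(0)=-\frac12$ and $\|\nabla U_\tau(0)\|\le\frac32$. The product rule now shows that $f_\tau-\Phi$ is $O(M^2)$-smooth, with gradient of norm $O(M^2R)$.

For $\|w\|\le2R$, the function $f_\tau=U_\tau+\Phi$ is $\mu$-strongly convex. For $\|w\|\ge2R$, we have $\nabla^2\Phi\succeq(\mu+\Lambda/2)I$, which absorbs the $O(M^2)$ term. □

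**Lemma B.5** (Separated minimizers). *The minimizers $w_\tau=(t_\tau,x_\tau)$ have norm less than $R$ and pairwise distances at least $R/60$.*

*Proof.* Let $\bar x=10N\sum_{j<N}o_j$. At $(0,\bar x)$ the gate vanishes, all scores are at most $-10N+1$, and $\|\bar x\|^2\le101N^3$. Thus $f_\tau(0,\bar x)\le-9.4N$. On the sphere $\|w\|=R$, we have $f_\tau\ge-10N-\frac12+2N$. By convexity, the minimizer is inside this sphere.

Since $G,\Phi\ge0$ and $C_\tau\ge-10N-\frac12$, the minimizer satisfies $C_\tau\le-9.4N$ and $G\le N$. The first inequality gives

$$\langle p_{\tau|j}+q_{\tau|j},x_\tau\rangle\ge1.4N-\tfrac12\qquad\text{for }j\le0.8N. \tag{9}$$

Let $p$ be a frame vector at a node off the path of $\tau$, and suppose $\langle p,x_\tau\rangle>0$. Then $-p$ is inactive, so the coefficient of $p$ in Eq. (8) is nonnegative. The whole coefficient vector has norm $O(\sqrt N)$, because $G\le N$. Stationarity and Eq. (3) give

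$$\mu\langle p,x_\tau\rangle=-\langle p,\nabla_xU_\tau\rangle\le O(N^{-5/2}).$$

Hence $\langle p,x_\tau\rangle\le1$ for every off-path frame vector.

Now take $\tau'\ne\tau$ and $N/2\le j\le0.8N$. The node $\tau|j$ is off the path of $\tau'$, so Eq. (9) gives $\langle p_{\tau|j}+q_{\tau|j},x_\tau-x_{\tau'}\rangle\ge N$. Summing squares over $j$ and using Eq. (3) yields $2.02\|x_\tau-x_{\tau'}\|^2\ge0.3N^3$. The distance is therefore at least $N^{3/2}/3=R/60$. □

#### B.3.3 Comparing the gradients of two tasks

**Lemma B.6** (The gate detects every difference). *Let $\tau<\tau'$ and $\|w\|\le3R$. Put $D^2=\|a_{\tau'}-a_\tau\|^2+\|b_{\tau'}-b_\tau\|^2$. Then*

$$\|\nabla_xU_\tau-\nabla_xU_{\tau'}\|=O(D).$$

*If $D=0$, then $f_\tau$ and $f_{\tau'}$ have the same value and gradient at $w$.*

*Proof.* The gate terms have $x$-gradients that differ by $O(D)$, by Lemma B.3(i) and Eq. (3). If $D=0$, their values and full gradients agree. If $D\ge1$, then $\|\nabla C_\tau-\nabla C_{\tau'}\|\le3D$. It remains to show that $C_\tau$ and $C_{\tau'}$ have the same value and gradient when $D<1$.

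In this case $\langle y,x\rangle<2$ for every $y$ in

$$Y=(\mathcal L_{\tau'}\setminus\mathcal L_\tau)\cup(\mathcal R_\tau\setminus\mathcal R_{\tau'}).$$

Let $v$ be the last common node of the two paths, at depth $j$. Both $p_v$ and $q_v$ belong to $Y$, so the common score satisfies $\ell_j>-10j-4$. For each deeper internal node $v'$ on either path, both $-p_{v'}$ and $-q_{v'}$ belong to $Y$. Its score is thus below $4-10(j+1)=-10j-6$. The same bound holds for $\ell_N$. All scores after depth $j$ receive weight zero, and the remaining scores are common to the two tasks. □

**Lemma B.7** (No cancellation). *Let $\|w\|\le2R$ and $g=\nabla f_\tau(w)$. Then*

$$r:=\|(Mt,a_\tau,b_\tau)\|=O(\|g\|+N^{-1/2}).$$

*Proof.* Write $\nabla\Phi(w)=\nu w$ with $\nu>0$. We first show that

$$\nu\|w\|\le\|g\|+N^{-1/2}. \tag{10}$$

If $\|w\|\le R$, then $\nu\|w\|\le\mu R\le N^{-1/2}$. Otherwise, convexity gives $\langle\nabla U_\tau,w\rangle\ge U_\tau(w)-U_\tau(0)\ge-10N$. Thus $\|g\|\|w\|\ge\nu\|w\|^2-10N$, and dividing by $\|w\|>R$ proves Eq. (10).

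Let $\rho=\|(a_\tau,b_\tau)\|$ and consider the test vector

$$\xi=\sum_{y\in\mathcal L_\tau\cup\mathcal R_\tau}\varphi_y\,y-\sum_{j<N}\varphi_{\bar o_j}\,o_j,\qquad\|\xi\|\le2\rho.$$

Its coefficients on $o_j$ and $\bar o_j$ are opposite, so its coefficient vector is orthogonal to that of $\nabla C_\tau$. Its coefficient inner product with the sum in Eq. (8) is at least $\rho^2/2$. Equation (3) therefore gives

$$2\rho\|g\|\ge\langle\nabla_xf_\tau,\xi\rangle\ge\rho^2/3-O(N^{-3})\rho-2\rho\,\nu\|w\|.$$

Together with Eq. (10), this yields $\rho=O(\|g\|+N^{-1/2})$.

Finally, $\partial_tf_\tau=M\psi+\nu t$. Multiplying by the sign of $t$ and using Lemma B.3(ii) gives $\|g\|\ge M(|Mt|-\rho)$. Hence $|Mt|\le\rho+\|g\|$. □

**Proposition B.8** (Half-plane property). *Let $M$ be a sufficiently large absolute multiple of $\eta^{-6}$, and let $e_0$ be the unit vector along the $t$-axis. At each $w$ there is a unit vector $e(w)\perp e_0$ such that every nonzero $\nabla f_\tau(w)$, $\tau\in\mathcal T$, is within angle $\arcsin(2\eta)$ of the half-plane*

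$$\{se_0+s'e(w):s\in\mathbb R,\ s'\ge0\}.$$

*Proof.* Fix $\tau<\tau'$ and put $S=\|\nabla f_\tau(w)\|+\|\nabla f_{\tau'}(w)\|$. We claim that

$$\|\nabla_xf_\tau(w)-\nabla_xf_{\tau'}(w)\|\le\eta S. \tag{11}$$

If $\|w\|\ge2R$, then $\|\nabla\Phi\|\ge\Lambda R$. The claim follows from Lemma B.4 and the choice of $\Lambda$.

Suppose $\|w\|\le2R$. Strong convexity and Lemma B.5 give

$$S\ge\mu\|w_\tau-w_{\tau'}\|\ge N^{-1/2}/300.$$

By Lemma B.7, both gate radii are $O(S)$. The $t$-derivatives of the two tasks differ by $M(\psi'-\psi)$, so $\psi'-\psi\le S/M$. Since the sets $\mathcal L_\tau$ and $\mathcal R_\tau$ are nested, Lemma B.3(iii) applies with the quantity $D$ of Lemma B.6. It gives $D^6=O(S^6/M)$. The left side of Eq. (11) is thus $O(M^{-1/6}S)$, which proves the claim.

Choose $\tau_0$ to minimize $\|\nabla f_\tau(w)\|$. Let $e(w)$ be the direction of $(0,\nabla_xf_{\tau_0}(w))$, or any unit vector orthogonal to $e_0$ if this vector vanishes. By Eq. (11), each $\nabla f_\tau$ is within distance $2\eta\|\nabla f_\tau\|$ of $(\partial_tf_\tau,\nabla_xf_{\tau_0})$. The latter vector lies in the half-plane. □

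*Proof of Theorem 2.2.* Choose $\eta$ with $\arcsin(2\eta)\le\theta-\pi/(2K)$, and define

$$u_k(w)=\cos\phi_k\;e_0+\sin\phi_k\;e(w),\qquad\phi_k=\frac{(2k-1)\pi}{2K}.$$

Every direction in the half-plane is within $\pi/(2K)$ of some $u_k(w)$. By Proposition B.8, all $f_\tau$ are $\theta$-compatible with these teachers.

For mixtures, take $\phi_1=\theta/2$, $\phi_2=\pi-\theta/2$, and $\arcsin(2\eta)\le\theta/2$. Nonnegative combinations of these two teachers come within $\theta/2$ of every direction in the half-plane.

We next count the possible answers to a query. If $\|w\|\ge3R$, there is one. Otherwise $O(N^3)$ vectors are active. As $\tau$ increases, each enters $\mathcal L_\tau$ at most once and leaves $\mathcal R_\tau$ at most once. By Lemma B.6, there are $O(N^3)$ answers.

The condition number is $O(\Lambda N^2)$, and $\Lambda$ depends only on $K$ and $\theta$. We may therefore take $N$ proportional to $\sqrt\kappa$. Lemmas B.1 and B.5 give the lower bound $\Omega(N/\log N)$. □

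### B.4 Three teacher losses at an arbitrarily small angle

#### B.4.1 The task family

Give each node $v$ one frame vector $p_v$, and write $x_v=\langle p_v,x\rangle$. Set $B=100N^2$ and define

$$E(x)=\log\Big(1+e^{B-x_\emptyset}+\sum_{|v|<N}e^{x_v-x_{v0}-x_{v1}}\Big),\qquad P_v(x)=\log\sum_{v'\succeq v}e^{x_{v'}}-10|v|.$$

Here $v'\succeq v$ ranges over $v$ and its descendants. These functions are convex, $3$-Lipschitz, and $O(1)$-smooth. Every strict descendant $v'$ of $v$ satisfies $P_{v'}\le P_v-10$.

Let $H(s)=s^2+\frac14$ for $|s|\le\frac12$, and $H(s)=|s|$ otherwise. The smoothed maximum

$$a\vee b=\tfrac{a+b}{2}+H\big(\tfrac{a-b}{2}\big)$$

is convex and nondecreasing in both arguments. It lies between $\max(a,b)$ and $\max(a,b)+\frac14$, and equals $\max(a,b)$ when $|a-b|\ge1$. Define recursively

$$g_\emptyset=E,\qquad g_{v0}=g_v\vee P_{v1},\qquad g_{v1}=g_v\vee P_{v0}.$$

Each step takes a convex combination of two gradients and increases the smoothness constant by $O(1)$. Thus each $g_\tau$ is nonnegative, convex, $3$-Lipschitz, and $O(N)$-smooth.

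In this section, set $M=12/\sin\theta$, $\mu=B^{-2}$, and $R=3B\sqrt N$. For every leaf $\tau$ and $w=(t,x)$, let

$$s_\tau(w)=Mt+g_\tau(x),\qquad f_\tau(w)=g_\tau(x)+H(s_\tau(w))+\tfrac\mu2\|w\|^2. \tag{12}$$

The expression $g+H(Mt+g)$ is jointly convex in $(t,g)$ and nondecreasing in $g$. Hence $f_\tau$ is $\mu$-strongly convex. It is also $O(N+M^2)$-smooth.

**Lemma B.9** (Separated minimizers). *For $\tau\in\mathcal T$, the minimizers of $f_\tau$ have norm at most $R$ and pairwise distances at least $R/7$.*

*Proof.* At $\bar x=B\sum_{j=0}^Np_{\tau|j}$, the value $\bar x_v$ is $B+O(N^{-3})$ on the path and $O(N^{-3})$ off it. Thus $E\le N$, and $P_v\le N$ for off-path $v$. It follows that $g_\tau(\bar x)\le1.25N$ and $f_\tau(0,\bar x)\le4N$.

At the minimizer we therefore have $g_\tau\le4N$ and $\|w\|^2\le8NB^2\le R^2$. The function $g_\tau$ dominates $E$, and it dominates $P_v$ for each sibling $v$ of a path node. Hence $x_v\le14N$ for every off-path node. Moreover,

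$$x_\emptyset\ge B-4N,\qquad x_{\tau|(j+1)}\ge x_{\tau|j}-18N.$$

Every path node thus has $x_v\ge0.78B$. Two minimizers differ by at least $0.7B$ in at least $N/2$ of the values $x_v$. Equation (3) gives the claimed distance. □

#### B.4.2 The teachers

Fix $x$. Starting from $\pi_0=\emptyset$, let $\pi_j$ be a child of $\pi_{j-1}$ with the larger value of $P_v(x)$, and let $\bar\pi_j$ be its sibling. We identify a node with the interval of leaves that extend it.

**Lemma B.10** (Separated levels). *There is $J\in\{1,\dots,N\}$ with the following properties.*

*(i) Within each of the blocks $\bar\pi_1,\dots,\bar\pi_J,\pi_J$, the functions $g_\tau$ coincide near $x$.*

*(ii) For $j<J$, every value $g_\tau(x)$ on $\pi_j$ is at least $4$ below the value on $\bar\pi_j$.*

*Proof.* Put $y_j=P_{\pi_j}(x)$. Every strict descendant $v$ of $\pi_j$ or $\bar\pi_j$ has $P_v(x)\le y_j-10$. Since $g_{\bar\pi_j}(x)\ge y_j$, the recursion below $\bar\pi_j$ changes nothing near $x$.

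Let $J$ be the first index $j\ge1$ with $y_j\le g_{\pi_j}(x)+5$, or $N$ if there is none. The recursion below $\pi_J$ then also changes nothing near $x$. This proves (i).

For $j<J$, we have $y_j>g_{\pi_j}(x)+5\ge g_{\pi_{j-1}}(x)+5$. The value on $\bar\pi_j$ is therefore exactly $y_j$, and these values decrease by at least $10$ per level. If $J>1$, the values on the last two blocks are at most

$$\max\{g_{\pi_{J-1}}(x),\,y_J\}+\tfrac14\le y_{J-1}-4.$$

This proves (ii). □

Let $\omega$ be a smooth function equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With sums and products taken over all leaves, define the continuously differentiable losses

$$\begin{aligned}h_1&=Mt+\tfrac\mu2\|w\|^2,\\ h_2&=\sum_\tau f_\tau\,\omega(s_\tau)\prod_{\tau'<\tau}\big(1-\omega(s_{\tau'})\big),\\ h_3&=\sum_\tau f_\tau\,\omega(s_\tau)\prod_{\tau'>\tau}\big(1-\omega(s_{\tau'})\big).\end{aligned}$$

**Proposition B.11** (Compatibility). *Every $f_\tau$ is $\theta$-compatible with the teachers given by $h_1,h_2,h_3$.*

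*Proof.* Fix $w$, and suppose first that $s_\tau(w)\ge1$. Then $f_\tau=h_1+2g_\tau$ near $w$, so $\|\nabla f_\tau-\nabla h_1\|\le6$. It suffices to show that $\|\nabla h_1\|\ge M/2=6/\sin\theta$.

If this fails, then $\mu t<-M/2$ and $\mu\|x\|<M/2$. Since $g_\tau(0)\le2B$, we have $\mu g_\tau(0)\le1$. With $M\ge12$, this gives

$$\mu s_\tau<-M^2/2+1+3M/2<0,$$

a contradiction.

Suppose next that $s_\tau(w)<1$, and consider $\mathcal S=\{\tau':s_{\tau'}(w)\le2\}$. This set is a union of blocks from Lemma B.10. There are two cases.

- If $\mathcal S$ contains some $\bar\pi_j$ with $j<J$, take the least such $j$. All leaves in $\pi_j$ then have $s_{\tau'}\le-2$, so their tasks equal $-Mt+\frac\mu2\|w\|^2$ near $w$. Thus $\mathcal S=\bar\pi_j\cup\pi_j$.
- Otherwise, $\mathcal S$ consists of one or both of $\bar\pi_J$ and $\pi_J$.

In both cases $\mathcal S$ is the union of at most two intervals of leaves. Within each interval, the tasks coincide near $w$, and the condition $s_{\tau'}<1$ holds for all leaves or for none. Hence the first or the last leaf $\tau_0$ of $\mathcal S$ satisfies $s_{\tau_0}<1$ and $f_{\tau_0}=f_\tau$ near $w$.

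If $\tau_0$ is first, every earlier leaf has $\omega(s_{\tau'})=0$ near $w$, while $\omega(s_{\tau_0})=1$. Thus $h_2=f_\tau$ near $w$. If $\tau_0$ is last, the same argument gives $h_3=f_\tau$ near $w$. □

*Proof of Theorem 2.3.* By Lemma B.10(i), each query has at most $N+1$ answers. The condition number is $O((N+\theta^{-2})N^4)$. For $\theta\ge\kappa^{-1/10}$, it is at most $\kappa$ when $N$ is a sufficiently small absolute multiple of $\kappa^{1/5}$. Lemma B.1, Lemma B.9, and Proposition B.11 then give the lower bound $\Omega(N/\log N)$. □
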